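# A Roughening Lower Bound for Safe Control of the Multidimensional Stefan Problem with a Third-Order Moving Boundary Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper proves a lower bound on the roughness of a controlled melting front with high-order dynamics. Koga and Krstic stabilized such a front in one dimension at order two and outlined the design at order three. We add a periodic cross-section of width $W\le1$ and impose their interface law along each line normal to the heated wall. A planar initial state with strictly decreasing temperature is given a smooth corrugation of root-mean-square size $a$. Let the order be $n=3$, or any $n\ge3$ with $n\not\equiv2\pmod 4$. Under any boundary control, a classical solution whose temperature stays between the melting point and a fixed bound reaches, within a short time $\tau$, a peak-to-trough height of at least $c(\tau/\log(C/a))^n-W$. Hence, at fixed width, a translation-invariant feedback either has no unique such solution or produces unbounded slopes from corrugations that tend to zero in $C^\infty$. A construction around a travelling wave shows that the exponent $n$ is optimal. It also shows that at order two a cosine corrugation of size $cW^6$ can be kept small for unit time.

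## I. Introduction

The Stefan problem describes melting by a heat equation on a domain whose boundary is moved by the heat it receives. A controller is safe if it keeps the liquid above the melting temperature. Safe stabilization by backstepping was obtained in [3] and extended to actuator dynamics in [4].

Koga and Krstic [1] placed a chain of lags between the heat flux and the interface velocity. They proved safe exponential stabilization for the resulting second-order law and outlined the third-order case as a step towards general order. Safe tracking at order two followed in [2]. Both papers are one-dimensional, so the front is flat by assumption.

For the classical law, small perturbations of a melting front are stable [5], in contrast with the solidification instability of Mullins and Sekerka [6]. Control of a linearized two-dimensional front with surface tension is studied in [7]. At order $n$, a formal calculation gives a corrugation of large wavenumber $k$ the growth rates $\lambda$ with $\lambda^n\approx-\mathrm{const}\cdot k$. This equation has roots in the open right half-plane exactly when $n\ge3$. The same linear mechanism makes high-order phase-lag heat equations ill-posed, as shown by Dreher, Quintanilla and Racke [8].

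The linear calculation does not exclude that nonlinearity or control stops the growth while the slope is still small. The closest nonlinear method is that of Alazard and Zuily [9], who derive the Rayleigh–Taylor instability from an exact virial identity; see also [10]. Their lower bounds are algebraic in time. We borrow the idea of using an exact identity, and obtain exponential amplification with no bound on the slope. To our knowledge, the model of [1] has not been studied for nonplanar fronts.

For a multidimensional extension of that model, the contributions are:

1. an exact identity for the variance of the isotherms;
2. a roughening bound for all safe classical solutions with bounded temperature and corrugated planar data, for $n\ge3$ with $n\not\equiv2\pmod4$;
3. a travelling-wave example showing that the exponent is optimal and that the bound fails at $n=2$.

The one-dimensional results of [1] are not affected.

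Section II sets up the model, and Section III derives the identity. Section IV proves the lower bound, and Section V constructs the example. Section VI concludes and lists the cases left open.

## II. Problem

Let $y\in\mathbb T=(\mathbb R/W\mathbb Z)^d$, with $d\ge1$ and $0<W\le1$. The operators $\nabla$ and $\Delta$ act on $y$ only. We write $\langle f\rangle$ for the mean over $\mathbb T$, and put $\tilde f=f-\langle f\rangle$ and $\|f\|^2=\langle |f|^2\rangle$.

In normalized units, the excess $u$ of the temperature over the melting point and the interface $s(y,t)$ satisfy

$$u_t=u_{xx}+\Delta u,\qquad 0<x<s(y,t),\tag{1}$$

$$-u_x(0,y,t)=q_{\rm c}(y,t),\qquad u(s(y,t),y,t)=0,\tag{2}$$

$$P(\partial_t)s=F:=-(1+|\nabla s|^2)\,u_x(s(y,t),y,t),\tag{3}$$

where

$$P(\lambda)=\lambda\prod_{i=1}^{n-1}(1+\varepsilon_i\lambda)=\sum_{j=1}^np_j\lambda^j,\qquad \varepsilon_i>0 .$$

Here $F$ is the heat flux into the interface per unit cross-sectional area. For $n=1$, (3) is the classical Stefan condition. For planar states and $n=2,3$, it is the model of [1]. This extension retains the energy balance underlying the controller of [1]:

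$$\frac{d}{dt}\Big\langle\int_0^su\,dx+\sum_jp_j\partial_t^{j-1}s\Big\rangle=\langle q_{\rm c}\rangle .$$

From now on $n\ge2$. The initial state is a corrugated planar state:

$$s(y,0)=s_0+\eta_0(y),\quad \partial_t^js(y,0)=v_j\ \ (1\le j<n),\quad u(x,y,0)=U(x-\eta_0(y)).\tag{4}$$

**Assumption 1.** $s_0>0$, the $v_j$ are constants, and $U\in C^3(\mathbb R)$ satisfies $U'<0$ and $U(s_0)=0$.

**Assumption 2.** $\eta_0\in C^3(\mathbb T)$ has mean zero, and its derivatives of order $0$ to $3$ are bounded by $1$.

Fix a temperature bound $K>0$. A *safe solution* on $[0,\tau]$ is a solution of (1)–(4), for some $q_{\rm c}$ of either sign, such that:

- $s>0$ and $0\le u\le K$;
- $\nabla s$, $\nabla^2s$ and $\partial_t^js$ for $0\le j\le n$ are continuous on $\mathbb T\times[0,\tau]$;
- $u$, $u_x$ and $\nabla u$ are continuous for $0<x\le s$, $0\le t\le\tau$.

Positive constants $c,C$ depend only on $d,P,s_0,U,v_j,K$. In particular, they do not depend on $W,\tau,\eta_0$ or the control. Put

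$$\eta=\tilde s,\qquad a=\|\eta_0\|,\qquad \delta=\max_{0\le t\le\tau}\big(\max_ys-\min_ys\big),\qquad h_0=(W+\delta)^{1/n}.$$

Our aim is to bound the roughness $\delta$ from below. The estimates leading to Theorem 1 are made for safe solutions in the range

$$\tau\le\tau_*,\qquad h_0\le\tau/4,\qquad 0\le t\le\tau/2,\tag{5}$$

where $\tau_*\le1$ is a sufficiently small constant. Note that $|\eta_0|\le\delta\le\tau_*^n$.

**Lemma 1.** *Under Assumptions 1–2 and (5), there is a constant $\mu$ such that:*

*(i) $7s_0/8\le s\le C$ and $|s_t|\le C$;*

*(ii) $|u_t|+|u_x|+|\nabla u|\le C$ and $-u_x\ge c$ for $s_0/8\le x\le3s_0/4$;*

*(iii) $u_x<0$ for $s_0/4\le x\le s$, and $|u_t|\le\mu|u_x|$ in the interior of this region.*

*Proof.* (i) Since $u\ge0$, we have $F\ge0$. Solving (3) gives

$$s=\eta_0(y)+\sigma(t)+\Gamma*F,$$

where $\sigma$ is a fixed smooth function with $\sigma(0)=s_0$, and $\Gamma$ is the impulse response of $1/P$. The function $\Gamma$ is increasing, Lipschitz, and comparable to $t^{n-1}$ on $[0,1]$. Thus $s\ge7s_0/8$ on $[0,\tau]$.

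Test (1) with a smooth $\chi(x)$ that vanishes for $x\le s_0/8$ and equals $1$ for $x\ge s_0/2$. This gives $\frac d{dt}\langle\int\chi u\,dx\rangle=\langle\int\chi''u\,dx\rangle-\langle F\rangle$, so $\int_0^\tau\langle F\rangle dt\le C$. For every $y$ it follows that

$$\Gamma(\tau/2)\int_0^{\tau/2}F\,dt\le(\Gamma*F)(\tau)\le(\Gamma*\langle F\rangle)(\tau)+2\delta\le C\tau^{n-1}.$$

Hence $\int_0^{\tau/2}F\,dt\le C$, which bounds $s$ and $s_t$.

(ii) Cut off the initial datum outside a neighborhood of $0\le x\le s_0$, and subtract from $u$ the corresponding whole-space solution. On $0<x<7s_0/8$, the difference extends by zero to a bounded solution of the heat equation for $t<0$. Interior derivative estimates and the $C^3$ bound on the datum then bound $u_t,u_x,\nabla u$ and $u_{xt}$ in the stated strip. The bound on $u_{xt}$ gives $-u_x\ge c$ for small $\tau_*$.

(iii) The strong maximum principle for $u_x$ and Hopf's lemma for $u$ give $u_x<0$. For large $\mu$ and $t\le1/\mu$, the functions $U(x-\eta_0+\mu t)$ and $U(x-\eta_0-\mu t)$ are a subsolution and a supersolution of (1). By (i) and (ii), they enclose $u$ at $x=s$ and at $x=s_0/8$, and therefore in between.

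For small $h>0$, consider

$$z^\pm=\pm\big[u(x,y,t)-u(x\pm\mu h,y,t+h)\big]$$

where $x\ge s_0/4$ and both terms are defined. These functions are nonnegative at $t=0$ by the enclosure, and at $x=s_0/4$ by (ii). They are nonnegative on the right boundary because $|s_t|\le\mu$ and $u\ge0$. The maximum principle gives $z^\pm\ge0$. Divide by $h$ and let $h\to0$. ∎

## III. Identity Derivation

### A. Isotherm Transformation

We take the temperature as an independent variable, a classical device for Stefan problems [11]. Let $\theta_1=U(5s_0/8)$ and $\theta_2=U(3s_0/8)$. For small $\tau_*$, we have $u>\theta_2$ at $x=s_0/4$ and $u<\theta_1$ at $x=3s_0/4$. By Lemma 1, the equation $u(X,y,t)=\theta$ defines $X(\theta,y,t)\in(s_0/4,s]$ for $0\le\theta\le\theta_2$. Set

$$r=-X_\theta>0,\qquad \Phi=\frac{1+|\nabla X|^2}{r},\qquad \varphi=\langle\Phi\rangle .$$

These functions and $\nabla X$ are continuous up to $\theta=0$, where $X=s$ and $\Phi=F$. Lemma 1 gives $|X_t|\le\mu$ throughout. It also gives $c\le r\le C$ and $|\nabla X|\le C$ for $\theta\ge\theta_1$.

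Differentiation yields $u_x=-1/r$, $\nabla u=\nabla X/r$ and $u_t=X_t/r$. A second differentiation yields $ru_{xx}=(1/r)_\theta$ and $r\Delta u=\Delta X+(|\nabla X|^2/r)_\theta$. Thus (1) becomes

$$X_t=\Delta X+\Phi_\theta .\tag{6}$$

Multiply by $\tilde X$ and average in $y$. Since $-\langle\tilde X_\theta\Phi\rangle=1+\|\nabla X\|^2-\langle r\rangle\varphi$, we obtain the identity

$$\tfrac12\partial_t\|\tilde X\|^2=\partial_\theta\langle\tilde X\Phi\rangle-\mathcal D,\qquad \mathcal D:=\langle r\rangle\varphi-1 .\tag{7}$$

With $\rho=r\varphi$, the dissipation $\mathcal D$ is

$$\mathcal D=\langle\Xi\rangle\ge0,\qquad \Xi=\frac{(\rho-1)^2+|\nabla X|^2}{\rho}=\rho-2+\frac\Phi\varphi .\tag{8}$$

### B. Coercivity of the Dissipation

Because the slope is not bounded near the interface, we measure size with the convex function $H(z)=\sqrt{1+|z|^2}-1$. It is comparable to $\min(|z|,|z|^2)$. If $\pi$ is a signed measure of total variation at most $m$, where $m\ge1$, Jensen's inequality gives

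$$H\Big(\int f\,d\pi\Big)\le m\int H(f)\,d|\pi| .\tag{9}$$

**Lemma 2.** *Under the hypotheses of Lemma 1, $c\le\varphi\le C$ and*

$$\big\langle H(r-1/\varphi)+H(\nabla X)+H(\tilde\Phi)+H(\tilde X)\big\rangle\le C\mathcal D .\tag{10}$$

*Proof.* By (6), $|\varphi_\theta|=|\langle X_t\rangle|\le\mu$. Since $\varphi(\theta_2)\le C$, we get $\varphi\le C$. By (8), $\langle r\rangle\ge1/\varphi$. Hence, for each $\theta'\in[0,\theta_2]$,

$$C\ge\int_0^{\theta_2}\langle r\rangle\,d\theta\ge\int_0^{\theta_2}\frac{d\theta}{\varphi(\theta')+\mu|\theta-\theta'|}\ge\frac1\mu\log\Big(1+\frac{\mu\theta_2}{2\varphi(\theta')}\Big),$$

so $\varphi\ge c$.

For $z=(\rho-1,\nabla X)$ we have $\Xi\ge|z|^2/(1+|z|)\ge H(z)$. This bounds the first two terms of (10). The third follows from $\tilde\Phi/\varphi=\Xi-(\rho-1)$. For the fourth, write $\tilde X(y)$ as the average of $X(y)-X(y+y')$ over a period cell, integrate $\nabla X$ along segments, and apply (9). ∎

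Define

$$D(t)=\int_0^{\theta_1}\mathcal D\,d\theta,\qquad E(t)=\int_0^tD(t')\,dt' .$$

**Proposition 1.** *Under the hypotheses of Lemma 1, there is a Lipschitz function $V\ge0$ with $V(0)\le Ca^2$ and*

$$\dot V+\tfrac12D\le-\langle\eta\,P(\partial_t)\eta\rangle+Ce^{-c/W}.\tag{11}$$

*Moreover, $E(\tau/2)\le C$.*

*Proof.* Let $J=\langle\tilde X\Phi\rangle$. For $\theta\ge\theta_1$, the functions $\nabla X$ and $\Phi$ are bounded. There, Poincaré's inequality and (10) give

$$|J|\le CW\|\nabla X\|\,\|\tilde\Phi\|\le C_1W\mathcal D\le C .$$

Take $\omega(\theta)=\exp\big(-(\theta-\theta_1)_+/(2C_1W)\big)$ and $V=\frac12\int_0^{\theta_2}\omega\|\tilde X\|^2d\theta$. By (7),

$$\dot V=\omega(\theta_2)J(\theta_2)-J(0)-\int_0^{\theta_2}(\omega'J+\omega\mathcal D)\,d\theta .$$

Now $|\omega'J|\le\omega\mathcal D/2$ and $J(0)=\langle\eta F\rangle=\langle\eta P(\partial_t)\eta\rangle$, which proves (11). At $t=0$ we have $\tilde X=\eta_0$, so $V(0)\le Ca^2$. Integrating (11) and using $|J(0)|\le\delta\varphi(0)\le C$ bounds $E$. ∎

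The control enters (11) only through the exponentially small last term.

The next lemma transfers (10) to the interface. Let $A_\ell$ denote averaging over the cube $y+[-\ell,\ell]^d$. For $\ell\ge W$, its Fourier multiplier has modulus at most $1/2$ at every nonzero frequency. Therefore

$$\|\tilde f\|\le2\|(I-A_\ell)f\|\qquad(\ell\ge W).\tag{12}$$

**Lemma 3.** *Under the hypotheses of Lemma 1, for $0<\ell\le h_0^n$ there are functions $G_\ell,Y_\ell$ such that*

$$A_\ell\tilde F=G_\ell-\ell\,\partial_tY_\ell,\qquad Y_\ell|_{t=0}=\tfrac12A_\ell\eta_0,\tag{13}$$

$$\Big\langle H\Big(\frac{(I-A_\ell)\eta}{\ell}\Big)+H(G_\ell)+H(Y_\ell)\Big\rangle\le\frac{CD}{\ell}.\tag{14}$$

*In addition,*

$$\|\eta\|^2\le Ch_0^nD .\tag{15}$$

*Proof.* We may assume $h_0^n\le\theta_1$. Subtract the mean from (6), apply $A_\ell$, multiply by $1-\theta/\ell$, and integrate over $(0,\ell)$. This gives (13) with

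$$G_\ell=\frac1\ell\int_0^\ell A_\ell\big[\tilde\Phi+(\ell-\theta)\Delta X\big]d\theta,\qquad Y_\ell=\frac1\ell\int_0^\ell\Big(1-\frac\theta\ell\Big)A_\ell\tilde X\,d\theta .$$

Averaging $s=X(\theta)+\int_0^\theta r$ over $\theta\in(0,\ell)$ gives

$$\frac{(I-A_\ell)\eta}{\ell}=\frac1\ell\int_0^\ell\Big[\frac{(I-A_\ell)X}{\ell}+\Big(1-\frac\theta\ell\Big)(I-A_\ell)\Big(r-\frac1\varphi\Big)\Big]d\theta .$$

Both $\ell A_\ell\Delta X$ and $(I-A_\ell)X/\ell$ are convolutions of $\nabla X$ with measures of total variation at most $C$. So (9) and (10) give (14).

For $\ell=h_0^n=W+\delta$ we have $|(I-A_\ell)\eta|\le\ell$, a range in which $H$ is comparable to the square. Then (12) and (14) give (15). ∎

## IV. Instability Analysis

We can now state the main result.

**Theorem 1.** *Let $n\ge3$ with $n\not\equiv2\pmod4$, and let Assumption 1 hold. There are constants $c,C,\tau_*>0$ with the following property. For every $W\le1$, every $\eta_0$ satisfying Assumption 2, every $\tau\le\tau_*$ and every control, each safe solution on $[0,\tau]$ satisfies*

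$$a\le C\exp\Big(-\frac{c\,\tau}{(W+\delta)^{1/n}}\Big).\tag{16}$$

*Equivalently, if $a>0$, then $\delta\ge\big(c\tau/\log(C/a)\big)^n-W$.*

If $h_0>\tau/4$, then (16) follows from $a\le1$. We therefore assume (5). The plan is to show that $E$ doubles, up to a negligible error, in every time interval of length $Ch_0$.

### A. Dissipation Produced by the Initial Corrugation

**Lemma 4.** *For $0<h\le h_0$ and $\ell=h^n$,*

$$\|(I-A_\ell)\eta_0\|^2\le Ch^{n-1}E(h),\qquad a^2\le Ch_0^{n-1}E(h_0).\tag{17}$$

*Proof.* Let $B=A_{\ell/2}-A_\ell$. Fix a smooth $\psi$ that equals $t^{n-1}/(n-1)!$ near $0$ and vanishes for $t\ge1/2$. Multiply $P(\partial_t)B\eta=B\tilde F$ by $h^{n-1}\psi(t/h)$, insert (13), and integrate by parts. The only boundary term is $\pm p_nB\eta_0$. Hence

$$\frac{|B\eta_0|}{\ell}\le\frac Ch\int_0^h\Big(\frac{|B\eta|}{\ell}+|G_\ell|+|G_{\ell/2}|+|Y_\ell|+|Y_{\ell/2}|\Big)dt .$$

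By (9) and (14), $\langle H(B\eta_0/\ell)\rangle\le CE(h)/(h\ell)$. Assumption 2 gives $|B\eta_0|\le C\ell$, so $\|B\eta_0\|^2\le Ch^{n-1}E(h)$.

Summing the norms over the scales $2^{-i}\ell$, $i\ge0$, proves the first inequality. The second follows from (12). ∎

### B. Time Derivatives of the Interface

The constraint $F\ge0$ is decisive in the next lemma. It converts bounds on $H$, which grows only linearly, into $L^2$ bounds. Write $|f|_t^2=\int_0^t\|f\|^2dt'$.

**Lemma 5.** *For $h_0\le t\le\tau/2-nh_0$ and integers $0\le i<n/2$,*

$$|\partial_t^i\eta|_t^2\le Ch_0^{\,n-2i}E(t+nh_0).\tag{18}$$

*Proof.* Put $t_*=t+nh_0$ and $E_*=E(t_*)$. Extend $\eta$ and $Y_\ell$ to negative times by their initial values, and extend $f=\tilde F$ and $G_\ell$ by zero. By (4), the relations $P(\partial_t)\eta=f$ and (13) remain valid. By (15) and (17),

$$\int_{-nh_0}^{t_*}\|\eta\|^2dt'\le Ch_0^nE_* .\tag{19}$$

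Let $S_h$ be the delay by $h$, and let $M_h=\int_0^hS_{h'}\,dh'$, so that $\partial_tM_h=I-S_h$. For $h\le h_0$, set $\ell=h^n$ and

$$f_h=M_h^nf=\sum_{j=1}^np_jM_h^{n-j}(I-S_h)^j\eta .\tag{20}$$

*Step 1: the negative part of $f_h$.* The right side of (20) is the convolution of $\eta$ with a measure on $[0,nh]$ of total variation at most $C$. Also, (13) gives

$$A_\ell f_h/\ell=h^{-n}M_h^nG_\ell-M_h^{n-1}(I-S_h)Y_\ell .$$

Apply (9) and (14) to $(I-A_\ell)f_h/\ell$ and to $A_\ell f_h/\ell$. The result is

$$\int_0^{t_*}\langle H(f_h/\ell)\rangle\,dt'\le\frac{CE_*}{\ell}+Ch\Big(\frac{\|(I-A_\ell)\eta_0\|^2}{\ell^2}+a^2\Big)\le\frac{CE_*}{\ell}.$$

The terms in parentheses come from negative times and are bounded by (17).

Since $f\ge-\langle F\rangle\ge-C$, we have $f_h/\ell\ge-C$. Thus the negative part $f_h^-$ satisfies

$$|f_h^-|_{t_*}\le Ch^{n/2}E_*^{1/2}.\tag{21}$$

*Step 2: the positive part.* Since $M_{2h}=(I+S_h)M_h$, we have $f_{2h}=(I+S_h)^nf_h$. With $m=\lfloor n/2\rfloor$, this implies

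$$\binom nmS_{mh}f_h^+\le f_{2h}^++(I+S_h)^nf_h^- .$$

The number $\kappa=2^{n/2}/\binom nm$ is less than $1$ for every $n\ge3$. For $2h\le h_0$ and $t'+mh\le t_*$, (21) gives

$$h^{-n/2}|f_h^+|_{t'}\le\kappa\,(2h)^{-n/2}|f_{2h}^+|_{t'+mh}+CE_*^{1/2}.$$

Start at $t'=t$ and iterate until the step lies in $(h_0/2,h_0]$. The time shifts add up to at most $mh_0$, and the last term is bounded by (19) and (20). Therefore $|f_h|_t\le Ch^{n/2}E_*^{1/2}$ for all $h\le h_0$.

The function $z=(I-S_h)^n\eta$ solves $P(\partial_t)z=\partial_t^nf_h$, and both $z$ and $f_h$ vanish at negative times. Integrating $n$ times gives a Volterra equation of the second kind for $z$, with right side $f_h$. Hence

$$|(I-S_h)^n\eta|_t\le C|f_h|_t\le Ch^{n/2}E_*^{1/2}.\tag{22}$$

*Step 3: from differences to derivatives.* This is a standard Besov-space argument. Let $\beta$ be a smooth probability density supported in $(1/2,1)$, and set

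$$Q_h=I-\int\beta(\varsigma)(I-S_{\varsigma h})^n\,d\varsigma .$$

Then $Q_h$ is convolution with $h^{-1}\phi(\cdot/h)$ for a fixed $\phi\in C_c^\infty(0,n)$ of integral one. The function $(I-Q_h)\eta$ vanishes at negative times and obeys the bound in (22). The identity $Q_{h/2}-Q_h=Q_{h/2}(I-Q_h)-Q_h(I-Q_{h/2})$ gives

$$|\partial_t^i(Q_{h/2}-Q_h)\eta|_t\le Ch^{n/2-i}E_*^{1/2}.$$

By (19), $|\partial_t^iQ_{h_0}\eta|_t\le Ch_0^{n/2-i}E_*^{1/2}$. Sum over $h=2^{-j}h_0$. The series converges because $i<n/2$. ∎

### C. Proof of Theorem 1

Let $N\ge1$ be a constant to be chosen, and require $\tau_*\le1/N$. Take $t\ge h_0$ with $t^+:=t+(N+n)h_0\le\tau/2$. Choose a smooth nonincreasing $\chi$ that equals $1$ on $[0,t]$, vanishes beyond $t+Nh_0$, and satisfies $|\chi^{(j)}|\le C(Nh_0)^{-j}$ for $j\le n$.

Multiply (11) by $\chi$ and integrate. Since $\chi'V\le0$,

$$\tfrac12E(t)\le Ca^2+Ce^{-c/W}-\sum_{j=1}^np_j\int\chi\langle\eta\,\partial_t^j\eta\rangle\,dt' .\tag{23}$$

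Repeated integration by parts gives

$$\int\chi\langle\eta\,\partial_t^j\eta\rangle\,dt'=\sum_{0\le2i\le j}c_{ij}\int\chi^{(j-2i)}\|\partial_t^i\eta\|^2dt'-\tfrac12a^2\mathbf 1_{\{j=1\}},$$

where the $c_{ij}$ are numerical constants and $c_{j/2,j}=(-1)^{j/2}$ for even $j$. The other boundary terms vanish because $\partial_t^j\eta(\cdot,0)=0$ for $1\le j<n$.

If $n$ is odd, every term has $i<n/2$. If $4$ divides $n$, the only term with $i=n/2$ contributes a nonpositive amount to (23) and can be dropped. Since $Nh_0\le1$, Lemma 5 bounds each remaining integral by

$$C(Nh_0)^{2i-n}h_0^{n-2i}E(t^+)\le CE(t^+)/N .$$

Lemma 4 gives the same bound for $a^2$. Fixing $N$ large, we obtain

$$E(t)\le\tfrac12E\big(t+(N+n)h_0\big)+Ce^{-c/W}.$$

Starting from $t=h_0$, this inequality can be iterated at least $c\tau/h_0-1$ times. Since $E(\tau/2)\le C$ and $1/W\ge\tau/h_0$, we get $E(h_0)\le Ce^{-c\tau/h_0}$. Now (17) gives (16). ∎

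### D. Consequence for Feedback at Fixed Width

Call a feedback law *translation-invariant* if every translate in $y$ of a closed-loop solution is again a closed-loop solution. One example is the law of [1], evaluated on cross-sectional means and applied as a uniform flux.

**Corollary 1.** *Let $n$ be as in Theorem 1 and let Assumption 1 hold. Fix a width $W_0>0$, a time $\tau\le\tau_*$, an exponent $0<\gamma<1/n$ and a translation-invariant feedback. Consider*

$$\eta_0=e^{-j^\gamma}\cos(2\pi jy_1/W_0),$$

*which tends to zero in $C^\infty$ as $j\to\infty$. For every large integer $j$, either the closed loop does not have exactly one safe solution on $[0,\tau]$, or that solution satisfies*

$$\max_{t\le\tau}\langle|\nabla s|\rangle\ge c\,\tau^nj^{1-n\gamma}/W_0 .$$

*Proof.* A unique solution inherits the symmetries of its datum. It therefore depends on $y$ only through $y_1$, with period $W=W_0/j$. For large $j$, Theorem 1 applies with this $W$ and gives $\delta\ge c\tau^nj^{-n\gamma}$. At a time when the height $\delta$ is attained, $\langle|\nabla s|\rangle\ge2\delta/W$. ∎

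The planar part of the datum may be arbitrarily close to the target equilibrium. So no such feedback gives both unique safe solutions and Lyapunov stability in a norm that controls the mean slope, however smooth the initial perturbation is required to be.

## V. Matching Example

Let $v>0$ and $g(z)=e^{-vz}-1$. The travelling wave $s=s_0+vt$, $u=g(x-s)$ solves (1)–(3) at every order. We corrugate it by taking

$$U(x)=g(x-s_0),\quad v_1=v,\quad v_j=0\ \ (j\ge2),\quad \eta_0=b\cos ky_1,\quad k=2\pi/W .\tag{24}$$

Put $L=s_0+v+1$, and assume $K\ge e^{vL}$.

**Theorem 2.** *Let $n\ge2$. There are constants $c,C_0>0$ with the following property. Set $\Lambda=C_0$ if $n=2$, and $\Lambda=C_0k^{1/n}$ if $n\ge3$. If $W\le1$, $\tau\le1$ and*

$$0\le b\le cW^6e^{-4\Lambda\tau},$$

*then some bounded control $q_{\rm c}(y,t)\ge0$ yields a safe solution on $[0,\tau]$ from the data (24) with $\delta\le W^4$.*

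*Proof.* We use a contraction in weighted Fourier norms, in the manner of Duchon and Robert [12].

*Step 1: reformulation.* Write $y$ for $y_1$. We seek $s=s_0+vt+\xi(y,t)$ and $u=g(z)+w(z,y,t)$, where $z=x-s\in(-L,0)$ and $w$ vanishes at $z=-L$, at $z=0$ and at $t=0$. The control will be read off at $x=0$. With $\mathcal L=\partial_t-\partial_z^2-v\partial_z-\partial_y^2$, equations (1) and (3) become

$$\mathcal Lw-(\xi_t-\xi_{yy})g'=R_1,\qquad P(\partial_t)\xi+w_z|_{z=0}=R_2,\tag{25}$$

$$R_1=(\xi_t-\xi_{yy})w_z+\xi_y^2(g''+w_{zz})-2\xi_yw_{zy},\qquad R_2=\xi_y^2\,(v-w_z|_{z=0}).$$

Let $\nu_j=1+|j|$. For $f=\sum_jf_je^{\mathrm ijky}$ and a space $\mathcal B$ of functions on $(0,\tau)$ or on $(0,\tau)\times(-L,0)$, define

$$[f]_{m,\mathcal B}=\sum_j\nu_j^m\big\|e^{\Lambda\nu_j(2\tau-t)}f_j\big\|_{\mathcal B}.$$

We use the norms

$$\mathcal N(\xi,w)=k^2[\xi]_{2,L^\infty}+[\xi_t]_{0,L^2}+[w_{zz}]_{0,L^2}+[w_z]_{1,L^2}+[w_z]_{0,L^\infty_tL^2_z},$$

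$$\mathcal S(R_1,R_2)=[R_1]_{0,L^2}+[R_2]_{1/2,L^2}.$$

The trace inequality gives $[w_z|_{z=0}]_{1/2,L^2}\le C\mathcal N$. The weights are submultiplicative, and $[\xi_y]_{1,L^\infty}\le\mathcal N/k$. Hence, on a ball $\mathcal N\le\varrho\le1$, the map $(\xi,w)\mapsto(R_1,R_2)$ vanishes at zero and has Lipschitz constant at most $C\varrho$ from $\mathcal N$ to $\mathcal S$.

*Step 2: the linear problem.* We claim that, for prescribed $R_1,R_2$ and zero initial data, (25) has a solution $(\zeta,w)$, linear in $(R_1,R_2)$, with

$$\mathcal N(\zeta,w)\le Ck^2\,\mathcal S(R_1,R_2).\tag{26}$$

Fix a mode $j$, write $\nu=\nu_j$, and let $\mathcal S_j$ be its contribution to $\mathcal S$. Extend the sources by zero for $t>\tau$. All norms in this step include the exponential weight.

Split $w=w^1+w^2$, where $\mathcal Lw^1=R_1$ and $\mathcal Lw^2=(\zeta_t+j^2k^2\zeta)g'$, both with zero initial and boundary data. The weight adds a damping $\Lambda\nu$ to $\mathcal L$. For $C_0\ge v^2+1$, testing with $-\overline{w^1_{zz}}$ and using the trace inequality gives

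$$\|w^1_{zz}\|_{L^2}+\nu\|w^1_z\|_{L^2}+\|w^1_z\|_{L^\infty_tL^2_z}+\nu^{1/2}\big\|w^1_z|_{z=0}\big\|_{L^2}\le C\|R_1\|_{L^2}.\tag{27}$$

The function $w^2-g'\zeta$ lies in the kernel of $\mathcal L$. Solving for it by the Laplace transform in $t$ gives $\hat w^2_z|_{z=0}=\mathcal M\hat\zeta$, where

$$\mathcal M=vm+\frac{v^2}2+vm\,\frac{e^{-mL}-e^{vL/2}}{\sinh mL},\qquad m=\sqrt{\lambda+j^2k^2+v^2/4}.$$

The second equation of (25) becomes $(P+\mathcal M)\hat\zeta=\hat R_2-\hat w^1_z|_{z=0}$.

Let $\operatorname{Re}\lambda\ge\Lambda\nu$. Then $|\sinh mL|\ge L\operatorname{Re}m\ge L|m|/\sqrt2$, so $|\mathcal M-vm|\le C$. There are two cases.

- If $n=2$, then $\operatorname{Re}(m/\lambda)\ge0$, because $\arg m$ lies between $0$ and $\arg\lambda$. Hence $|P+vm|\ge|\lambda|\operatorname{Re}(\varepsilon_1\lambda+1+vm/\lambda)\ge\varepsilon_1C_0\nu|\lambda|$.
- If $n\ge3$, then $|P|\ge p_n|\lambda|^n\ge p_nC_0\max(k\nu,\nu|\lambda|)$, while $|\mathcal M|\le C(|\lambda|+k\nu)$.

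In both cases $|P+\mathcal M|\ge\nu|\lambda|$ for large $C_0$. The Paley–Wiener theorem and (27) give $\|\zeta_t\|_{L^2}\le C\nu^{-3/2}\mathcal S_j$. The Cauchy–Schwarz inequality with the weight then gives $\|\zeta\|_{L^\infty}\le C\nu^{-2}\mathcal S_j$. The source of $w^2$ therefore has norm at most $Ck^2\mathcal S_j$. Applying (27) to $w^2$ and summing over $j$ proves (26).

*Step 3: the fixed point.* Put $\xi=\eta_0+\zeta$, which adds $-\eta_0''g'$ to $R_1$. We have

$$\mathcal N(\eta_0,0)+\mathcal S(\eta_0''g',0)\le Ck^2be^{4\Lambda\tau}.$$

Choose $c_1$ small, and then the constant $c$ of the theorem smaller. By Steps 1 and 2, the iteration is a contraction on the real-valued pairs with $\mathcal N(\zeta,w)\le c_1k^{-2}$. Its fixed point has $|\xi|\le2c_1k^{-4}$. Hence $0<s<L$ and $\delta\le W^4$.

*Step 4: regularity and safety.* The weights and (25) show that $\xi$ is of class $H^n$ in time, with values in smooth functions of $y$. So $w\in W^{2,1}_2$ solves a linear uniformly parabolic equation with continuous coefficients, bounded source, and zero initial and Dirichlet data. Such a problem has a unique solution in $W^{2,1}_p$ for each $2\le p<\infty$ [13, Ch. IV, Theorem 9.1]. Thus $u$, its spatial gradient, $F$ and $\partial_t^ns$ are continuous.

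The maximum principle gives $0\le u\le g(-L)\le K$. Therefore $u_x\le0$ at $z=-L$ and at $z=0$, as well as at $t=0$. The maximum principle for $u_x$ gives $q_{\rm c}=-u_x(0,y,t)\ge0$. ∎

To compare the two theorems, fix a small $\tau$. Let $b^*(W)$ be the supremum of the amplitudes in (24), subject to Assumption 2, for which some control yields a safe solution with $\delta\le W$. For all sufficiently small $W$,

$$b^*(W)\ge cW^6\qquad(n=2),$$

$$e^{-C\tau W^{-1/n}}\le b^*(W)\le e^{-c\tau W^{-1/n}}\qquad(n\ge3,\ n\not\equiv2\bmod4).$$

Thus the exponent $1/n$ in (16) cannot be increased. At order two, (16) fails with any positive exponent in its place.

## VI. Conclusion

The second-order and third-order laws of [1] admit the same design in one dimension, but they behave differently in the extension (1)–(3). Around a travelling wave, a cosine corrugation that is polynomially small in its wavelength can be kept small at order two. At order three it must be exponentially small, whatever safe control is used. At fixed width, this rules out safe Lyapunov stabilization of the third-order model by translation-invariant feedback with unique solutions, in any norm that controls the mean slope.

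Several cases remain open:

- Theorem 1 does not cover $n=6,10,\dots$, where the leading term in (23) has the wrong sign.
- It constrains every classical solution but does not say whether one exists beyond the range of Theorem 2.
- At fixed width, controls that break the symmetry of the datum are not covered.
- Surface tension and lags acting on the normal velocity are not treated.
- At order two, Theorem 2 is a finite-time result, and multidimensional setpoint stabilization is still to be proved.

## References

[1] S. Koga and M. Krstic, "Safe stabilization of the Stefan problem with a high-order moving boundary dynamics by PDE backstepping," *IEEE Conf. Decision and Control*, 2025, arXiv:2510.06571.

[2] S. Koga and M. Krstic, "Safe trajectory tracking of the Stefan problem with second-order moving boundary dynamics," arXiv:2605.25084, 2026.

[3] S. Koga, M. Diagne, and M. Krstic, "Control and state estimation of the one-phase Stefan problem via backstepping design," *IEEE Trans. Automat. Control*, vol. 64, pp. 510–525, 2019.

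[4] S. Koga and M. Krstic, "Safe PDE backstepping QP control with high relative degree CBFs: Stefan model with actuator dynamics," *IEEE Trans. Automat. Control*, vol. 68, pp. 7195–7208, 2023.

[5] M. Hadžić and S. Shkoller, "Global stability and decay for the classical Stefan problem," *Comm. Pure Appl. Math.*, vol. 68, 2015, arXiv:1212.1422.

[6] W. W. Mullins and R. F. Sekerka, "Stability of a planar interface during solidification of a dilute binary alloy," *J. Appl. Phys.*, vol. 35, pp. 444–451, 1964.

[7] B. Geshkovski and D. Maity, "Control of the Stefan problem in a periodic box," arXiv:2203.03012, 2022.

[8] M. Dreher, R. Quintanilla, and R. Racke, "Ill-posed problems in thermomechanics," *Appl. Math. Lett.*, vol. 22, pp. 1374–1379, 2009.

[9] T. Alazard and C. Zuily, "Virial theorems and equipartition of energy for water-waves," arXiv:2304.07872, 2023.

[10] H. Yang, "Virial theorem and its applications in instability of two-phase water-wave," arXiv:2405.06517, 2024.

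[11] A. M. Meirmanov, *The Stefan Problem*. De Gruyter, 1992.

[12] J. Duchon and R. Robert, "Global vortex sheet solutions of Euler equations in the plane," *J. Differential Equations*, vol. 73, pp. 215–224, 1988.

[13] O. A. Ladyzhenskaya, V. A. Solonnikov, and N. N. Ural'tseva, *Linear and Quasi-linear Equations of Parabolic Type*. American Mathematical Society, 1968.
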